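# Generalized Cobb–Douglas Balance with Signed Coefficients; Kullback–Leibler Estimation, and Arf Closure

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We determine exactly which signomials with rational exponents are the attained, unconstrained minimum of a posynomial over finitely many auxiliary variables. Convexity in the logarithmic variables is not enough. The necessary and sufficient condition is the positivity of certain quadratic forms, attached to the lexicographic orderings of the exponents by means of Arf closure. This characterizes the generalized Cobb–Douglas systems, with rational exponents and coefficients of either sign, that result from a finite Kullback–Leibler problem with rational constraint matrix by eliminating auxiliary multipliers. The estimation problem can always be put in pure network form.

## 0. INTRODUCTION

In [1] Charnes and Cooper connected three problems: Kullback–Leibler estimation under linear constraints, unconstrained minimization of a convex exponential potential, and the solution of generalized Cobb–Douglas balance equations. The network balances of [2] had non-negative coefficients, and W. Drews had asked for balances without that restriction. According to [1, Theorem 5], a balance comes from estimation exactly when it is equivalent to one with positive weights.

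This leaves open how such a balance is to be recognized. An estimation problem may contain auxiliary constraints, and eliminating their multipliers creates negative coefficients. In terms of the potential, one must decide which signomials $f(t)$ equal $\min_s P(t,s)$ for a posynomial $P$, in the sense of geometric programming [3].

We answer this for every signomial with rational exponents, in any number of variables, without any assumption of genericity (Theorem 3). The answer depends on the arithmetic of the exponents as well as on convexity. Thus both

$$1+t-t^2+t^3+t^4\qquad\text{and}\qquad 1+t^2-t^3+t^4+t^6 \tag{0.1}$$

are positive for $t>0$, with logarithms strictly convex in $\ln t$. The first is such a minimum and the second is not. The difference is expressed by the closure operation which Arf [11] introduced for singular curves. Theorem 4 gives the resulting answer to Drews' question. Theorem 5 returns the general rational estimation problem to network form.

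Functions that are convex in logarithmic coordinates can be approximated by generalized posynomials [4], but need not be of that class [5]. Recognizing this convexity for signomials is hard [6]. The closest exact results known to us are those of De Angelis [7] and Tan and To [8] on polynomials whose large powers have positive coefficients. These polynomials are minima of the kind considered here, but they must satisfy an inequality at complex points which the first example in (0.1) violates. For semidefinite and second-order cone representations, Helton and Nie [9] and Scheiderer [10] give sufficient conditions of smoothness and curvature.

Several tools are borrowed:

- Section 1 uses Kohlberg's balancing argument for the nucleolus [12].
- Section 2 uses the method of pure states [13] and the usual Hilbert space derivation of Lévy–Khintchine formulas [14]. Its Lemma 3 resembles the classification of additive information costs in [15], and its square root rule was suggested by the simulation of coins [16].
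- Section 5 uses box splines [19].

We obtain no bound on the number of auxiliary variables. Irrational exponents in $f$ are not treated, nor is minimization subject to further posynomial constraints.

## 1. A NECESSARY CONDITION

Let $t=(t_1,\dots,t_n)>0$ and $z=\ln t$. Consider

$$f(t)=\sum_{a\in A}c_at^a,\qquad A\subset\mathbb Q^n\text{ finite and non-empty},\quad c_a\ne0. \tag{1.1}$$

We call $f$ a *posynomial minimum* if, for all $t>0$,

$$f(t)=\min_{s>0}P(t,s),\qquad P=\sum_k\kappa_k\,t^{a_k}s^{a'_k},\quad\kappa_k>0. \tag{1.2}$$

The sum is finite, the minimum is attained, and the exponents of $P$ may be any real numbers.

An *ordering* of $\mathbb R^n$ is given by a real matrix $\Omega$, possibly zero: $a\le b$ means that $\Omega a$ is lexicographically at most $\Omega b$. Its *levels* are the cosets of $U=\ker\Omega$. A set $S$ is *Arf* if

$$a+b-c\in S\quad\text{whenever}\quad a,b,c\in S,\quad c\le a,\quad c\le b. \tag{1.3}$$

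Note that $a+b-c$ is not below any of $a,b,c$. The *Arf closure* of a set is the least Arf set containing it.

Given a level $L$, let $S$ be the Arf closure of the points of $A$ strictly below $L$. An affine function $\lambda$ on $\mathbb R^n$ is *free at $L$* if it vanishes on $S\cap L$ and is constant on $S\cap L'$ for each level $L'<L$.

LEVEL CONDITION. *For every ordering, every level $L$, and every $\lambda$ which is free at $L$ and not identically zero on $A\cap L$,*

$$\sum_{a\in A\cap L}c_a\,t^a\,\lambda(a)^2>0\qquad\text{for all }t>0. \tag{1.4}$$

For $\Omega=0$ this says that $f>0$ and that the Hessian of $\ln f$ in $z$ is positive definite, apart from directions in which $f$ is homogeneous.

THEOREM 1. *Every posynomial minimum satisfies the level condition.*

*Proof.* (i) *Sorting the terms.* Put $\zeta=\ln s$. After a linear change of $\zeta$, the $a'_k$ span their space. Since the minimum is attained, they satisfy a linear relation with all coefficients positive.

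Fix $\Omega$, with rows $w_0,w_1,\dots$, and put $w=\sum\epsilon^iw_i$. Choose $w'$ so that the numbers $w\cdot a_k+w'\cdot a'_k$, arranged increasingly, are lexicographically greatest. This is possible because the least of them tends to $-\infty$ as $w'\to\infty$. Group the indices into blocks $K_0,\dots,K_r$ by increasing value. Then

(1.5) *the $a'_k$, $k\in K_j$, satisfy a relation with all coefficients positive, modulo the span of those in earlier blocks.*

Otherwise Stiemke's theorem of the alternative gives a small change of $w'$ which fixes the earlier values, lowers none in $K_j$, and raises one.

Take a sequence $\epsilon\downarrow0$ along which the blocks do not change. By (1.5), the equalities within blocks determine $w'$. Hence $w'=\Xi w$ along the sequence, for a fixed matrix $\Xi$. Substitute $\zeta+\Xi z$ for $\zeta$. We may then assume that the $a_k$, $k\in K_j$, lie in one level $L_j$, with $L_0<\dots<L_r$.

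Finally, choose coordinates $\zeta=(\zeta_0,\dots,\zeta_r)$ so that block $K_j$ involves only $\zeta_0,\dots,\zeta_j$, and so that its exponents $a'_{kj}$ in $\zeta_j$ span that space.

(ii) *Leading terms.* Successively let $\bar\zeta_j(t)$ minimize the sum of the terms in $K_j$, with the earlier $\zeta_i$ set equal to $\bar\zeta_i(t)$. The minimizer exists by (1.5) and [1, Theorem 3.1]. It is unique and analytic, the Hessian being positive definite. Let $x_k(t)$ be the $k$th term of $P$ at $\bar\zeta(t)$. Then

$$\sum_{k\in K_j}x_k\,a'_{kj}=0. \tag{1.6}$$

Let $E=e+E_0$ be an affine subspace. Say that an analytic function is *carried by $E$* if it is $t^e$ times a function of $z$ invariant under translation by $E_0^\perp$. Only zero is carried by the empty set. Carriers add under multiplication, and $x_k$ is carried by $L_j$ for $k\in K_j$.

For $\lambda(a)=\lambda_0+v\cdot a$, put $D_\lambda=\lambda_0+v\cdot\nabla_z$, so that $D_\lambda t^a=\lambda(a)t^a$. A function is carried by $E$ iff it is annihilated by every $D_\lambda$ with $\lambda|_E=0$.

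(iii) *Expansion.* Measure $\zeta$ from $\bar\zeta$, so that $f=\min_\zeta\sum x_ke^{a'_k\cdot\zeta}$. Multiply block $K_j$ by $\epsilon_1\cdots\epsilon_j$, and divide the equation of stationarity in $\zeta_j$ by the same factor. At $\epsilon=0$ these equations have the solution $\zeta=0$. Their Jacobian there is block triangular, with positive definite diagonal blocks

$$H_j=\sum_{k\in K_j}x_k\,a'_{kj}a'^{\,T}_{kj}.$$

So the minimizer and the minimum are convergent power series in the $\epsilon_j$.

Translating $z$ along $U^\perp$ multiplies each block by a constant. The resulting $\epsilon_j$ are small on a translate of an open cone in $U^\perp$. There $f$ has an absolutely convergent expansion whose terms are carried by levels, with finitely many terms for each level. By uniqueness of exponential series, the terms of level $L$ sum to $f_L=\sum_{A\cap L}c_at^a$.

(iv) *The corrections lie in the Arf closure.* Run upwards through the levels which meet $A$ or occur among the $L_j$. Let $L$ be the current level. Form $\hat S$ from $S$ by replacing each $S\cap L'$ by its affine hull; this set is again Arf. The inductive hypothesis is that each $x_k$ of level $L_j<L$ is carried by $\hat S\cap L_j$.

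Let $Y$ consist of the points of $\hat S$ below $L$, together with all points not below $L$. Then $Y$ is Arf, and every $x_k$ is carried by a level of $Y$, that is, by some $Y\cap L'$.

Call a function a *$j$-step* if it is carried by $(Y\cap L')-(Y\cap L_j)$ for some $L'>L_j$. By (1.3), multiplication by a $j$-step takes a function carried by a level of $Y$ not below $L_j$ to one carried by a strictly higher level of $Y$.

Solve the equations of (iii) order by order, and within each order for $j=0,1,\dots$. Each new coefficient of $\zeta_j$ is $H_j^{-1}$ applied to a sum of terms of the form $x_k$ times a product of coefficients already found. Here $k\in K_i$ with $i\ge j$, only $\zeta_0,\dots,\zeta_i$ occur, and the product is non-empty if $i=j$. The entries of $H_j^{-1}$ are carried by $-(Y\cap L_j)$. By induction, all coefficients of $\zeta_j$ are sums of $j$-steps.

Now expand $\sum x_k(e^{a'_k\cdot\zeta}-1)$. The terms $x_ka'_{kj}\cdot\zeta_j$, $k\in K_j$, cancel by (1.6). Every other term is, for some $j$, a $j$-step times a function carried by a level of $Y$ strictly above $L_j$. If such a term has level $L$, the three levels involved are all below $L$. Therefore

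$$f_L=\sum_{k\in K}x_k+(\text{a function carried by }\hat S\cap L), \tag{1.7}$$

where $K=K_j$ if $L=L_j$, and $K$ is empty if there is no such $j$.

(v) *Positivity.* Let $\lambda$ be free at $L$, with linear part $v$. Then $v\cdot\nabla\ln x_k$ is constant for each $k$ in an earlier block. Hence $v\cdot\nabla\bar\zeta_i$ is constant for $i<j$. So for $k\in K$,

$$D_\lambda x_k=x_k\,(r_k+a'_{kj}\cdot u),\qquad u=v\cdot\nabla\bar\zeta_j,$$

with constants $r_k$. Applying $D_\lambda$ to (1.6) shows that $u$ solves a weighted least squares problem. By (1.6) and (1.7),

$$\sum_{A\cap L}c_at^a\lambda(a)^2=D_\lambda^2f_L=\min_u\sum_{k\in K}x_k(t)\,(r_k+a'_{kj}\cdot u)^2. \tag{1.8}$$

The right side is either positive for all $t$ or zero for all $t$. It is zero for all $t$ exactly when $\lambda$ vanishes on $A\cap L$. This proves (1.4) at $L$. In the vanishing case we also have $D_\lambda x_k=0$ for $k\in K$.

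To continue the induction, let $E$ be the affine hull of the part in $L$ of the Arf closure of $\{a\in A:a\le L\}$. If $E$ is empty, then $\lambda=1$ shows that $K$ is empty. Otherwise $E$ is invariant under translation by differences within lower levels of $S$. So every $\lambda$ vanishing on $E$ is free at $L$ and vanishes on $A\cap L$. Hence $E$ carries $x_k$ for $k\in K$. ∎

## 2. ENTROPY FUNCTIONALS

A *Nash function* is here an analytic algebraic function on the open orthant. A *system* is a set of positive Nash functions, called *cells*, with the following properties:

- (a) Sums and positive multiples of cells are cells.
- (b) If $s=\sum x_i=\sum y_j$, with cells $x_i,y_j$, then each $x_iy_j/s$ is a cell.
- (c) If $s(1\pm\sigma)$ are cells, so are $s(1\pm y)$, where $y=8-\sqrt{64-\sigma}$.

Form the real vector space generated by symbols $[x]$, one for each cell, subject to $[\alpha x]=\alpha[x]$ for $\alpha>0$ and, in the situation of (b), to

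$$\sum_{i,j}[x_iy_j/s]+[s]=\sum_i[x_i]+\sum_j[y_j]. \tag{2.1}$$

This is the rule for the entropy of an independent two-way table. Any linear functional of $x$ obeys these relations. So does $x(t)\ln\bigl(x(t)/x(t')\bigr)$, for fixed $t,t'$.

Write $\xi\preceq\xi'$ if $\xi'-\xi$ is a finite sum of symbols. A *state* is a linear functional $\psi$ which is non-negative on all symbols. We write $\psi(x)$ for its value on $[x]$.

LEMMA 1. *Let a system be generated by finitely many cells $x_i$, with sum $m$. For each cell $x$ and all large $M$, the function $Mm-x$ is a cell and $[x]\preceq M\sum[x_i]$.*

*Proof.* We argue by induction on the construction of $x$. The first assertion is preserved by each of (a), (b), (c).

For the second, (2.1) covers the cells formed in (b). With $y=x$ it gives $[\sum x_i]\preceq2\sum[x_i]$, which covers (a).

For (c), put $E(\sigma)=[s(1+\sigma)]+[s(1-\sigma)]$. Apply (2.1) to two copies of the partition $s(1\pm y)/2$, and group the four products in pairs. This gives $E(y^2)\preceq4E(y)$. Since $y=(\sigma+y^2)/16$,

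$$s(1\pm y)=\tfrac1{16}s(1\pm\sigma)+\tfrac1{16}s(1\pm y^2)+\tfrac78s .$$

Thus $E(y)\preceq\frac18E(\sigma)+\frac12E(y)+4[s]$, and so $E(y)\preceq\frac14E(\sigma)+8[s]$. ∎

For the rest of this section fix such a system. Divide its cells by $m$, obtaining a set $T$, and write $\psi(\rho)$ for $\psi(m\rho)$. By Lemma 1 and (b), $T$ is closed under addition and multiplication, and $M-\rho\in T$ for $\rho\in T$ and large $M$.

Let $R=T-T$. Let $X$ be the compact space of real algebra homomorphisms of $R$ which are non-negative on $T$. For such an Archimedean semiring, the representation theorem of Krivine, Kadison and Dubois says that every element of $R$ positive on $X$ belongs to $T$ (see [13, Section 6]). We call these elements *units*.

The inverse of a unit is a unit: write it as $\epsilon+\rho$ with $\rho\in T$, and apply (b) to the partition $\epsilon m+\rho m$. By (c), a unit within $1/64$ of $1$ on $X$ has a square root which is a unit. The same then holds for every unit $\rho$. Indeed $\rho$ is a product of such units, namely the successive quotients of $1+\frac iN(\rho-1)$ for large $N$.

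Fix a subsemiring $O\subset T$ containing the positive constants, and a homomorphism $\chi_0:O\to[0,\infty)$ fixing them. A functional is *frozen* if $\psi(\sigma\rho)=\chi_0(\sigma)\psi(\rho)$ for $\sigma\in O$, $\rho\in T$. A state is *normalized* if it vanishes at $1$.

LEMMA 2. *Every state is uniquely $\psi=\phi+\ell$, with $\phi$ a normalized state and $\ell$ linear on $R$. Moreover $\phi(\rho+\rho')\le\phi(\rho)+\phi(\rho')$, and $\phi(1+\epsilon\sigma)=o(\epsilon)$ for $\sigma\in R$. If $\psi$ is frozen, so are $\phi$ and $\ell$.*

*Proof.* Iterating (2.1) gives $N(\psi(\rho)+\psi(\rho'))\ge(N-1)\psi(\rho+\rho')$ for all $N$. So every state is subadditive, and hence convex. In particular it is Lipschitz near $1$ on each finite-dimensional subspace.

Put $\Delta(\epsilon)=\psi(1+\epsilon\sigma)+\psi(1-\epsilon\sigma)-2\psi(1)$. Applying (2.1) to two copies of $(1\pm\epsilon\sigma)/2$ gives

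$$\Delta(\epsilon)=\tfrac14\Delta(2\epsilon)+O(\epsilon^2).$$

The limit of $\Delta(\epsilon)/\epsilon$ as $\epsilon\downarrow0$ therefore equals half of itself, and is zero. So the directional derivative $\ell$ of $\psi$ at $1$ is odd as well as sublinear, and hence linear. We have $\ell\le\psi$ on $T$ and $\ell(1)=\psi(1)$. Thus $\phi=\psi-\ell$ is a normalized state. Every normalized state has derivative zero at its minimum $1$, which gives uniqueness.

Suppose $\psi$ is frozen and $\sigma\in O$. Then $\ell(\sigma)=\chi_0(\sigma)\psi(1)$, so $\phi(\sigma)=0$. The function $\epsilon\mapsto\phi(\sigma(1+\epsilon\rho))$ is thus least at $0$. Its derivative there is $\chi_0(\sigma)\ell(\rho)-\ell(\sigma\rho)$, which must vanish. ∎

By Lemma 1, the frozen normalized states with $\sum\phi(x_i/m)=1$ form a compact convex set, and every non-zero frozen normalized state is a multiple of one of them. Put $D(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta$, with $D(0,\beta)=\beta$, and $D(\alpha,0)=\infty$ for $\alpha>0$.

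LEMMA 3. *Let $\phi$ be an extreme point of this set. There are a point $\chi\in X$ extending $\chi_0$, a positive measure $\nu$ on $X\setminus\{\chi\}$, a linear map $\partial$ from $R$ to a Hilbert space, and a function $\omega\ge0$ on $T$, such that*

$$\phi(\rho)=\int D(\chi\rho,\pi\rho)\,d\nu(\pi)+\frac{\|\partial\rho\|^2}{2\chi\rho}+\omega(\rho),\qquad\rho\in T. \tag{2.2}$$

*If $\rho\in T$ and $\chi\rho=0$, then $\partial\rho=0$ and the middle term is read as zero. The function $\omega$ vanishes on units. Both $\partial$ and $\omega$ obey the rule*

$$\omega(\rho\sigma)=\chi(\rho)\,\omega(\sigma)+\chi(\sigma)\,\omega(\rho). \tag{2.3}$$

*Proof.* For $\sigma\in T$, let $\phi_\sigma$ be the normalized part of the frozen state $\rho\mapsto\phi(\sigma\rho)$. For a partition $1=\sum q_i$ in $T$,

$$\sum\phi_\sigma(q_i)=\sum\phi(\sigma q_i)-\phi(\sigma).$$

By (2.1) the right side is additive in $\sigma$. A normalized state is determined by such sums, since $N\phi(1-\rho/N)\to0$. Hence $\phi_\sigma$ is additive in $\sigma$.

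As $\phi_1=\phi$ is extreme, $\phi_\sigma=\chi(\sigma)\phi$ for some $\chi(\sigma)\ge0$. The function $\chi$ is additive and multiplicative, and extends $\chi_0$. So $\chi\in X$, and

$$\mu(\rho,\sigma)=\phi(\rho\sigma)-\chi(\rho)\phi(\sigma)-\chi(\sigma)\phi(\rho) \tag{2.4}$$

extends to a symmetric bilinear form on $R$ with $\mu(1,\cdot)=0$. Expanding $\phi$ of a triple product in two ways gives

$$\mu(\rho\sigma,\sigma')=\mu(\sigma,\rho\sigma')\qquad(\rho\in R;\ \sigma,\sigma'\in\ker\chi).$$

For $\sigma\in\ker\chi$, let $r$ be the unit $(\sigma+\sqrt{4+\sigma^2})/2$. Then $\chi r=1$, $r^2-1=r\sigma$, and $r^{-2}-1=-\sigma/r$. By (2.4),

$$\mu(\sigma,\sigma)=\phi(r^2)+\phi(r^{-2})\ge0.$$

Units have square roots, so $\mu(\rho\sigma,\sigma)\ge0$ for every unit $\rho$, and hence for every $\rho\in T$. Thus $R$ acts by commuting bounded self-adjoint operators on the Hilbert space completion of $(\ker\chi,\mu)$, and $T$ acts positively. Let $\mathsf E$ be the spectral measure on $X$.

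Write $\hat\rho$ for the vector represented by $\rho-\chi\rho$. Then $(\sigma-\chi\sigma)\hat\rho=(\rho-\chi\rho)\hat\sigma$. Hence the measures

$$\|\mathsf E(d\pi)\hat\rho\|^2/(\pi\rho-\chi\rho)^2,$$

defined where $\pi\rho\ne\chi\rho$, agree on overlaps. They define $\nu$. Put $\partial\rho=\mathsf E(\{\chi\})\hat\rho$. This obeys (2.3), and

$$\mu(\rho,\sigma)=\int(\pi\rho-\chi\rho)(\pi\sigma-\chi\sigma)\,d\nu+\langle\partial\rho,\partial\sigma\rangle. \tag{2.5}$$

Let $1+\sigma$ be a unit with $\chi\sigma=0$. Apply (2.4) and Lemma 2 to the product of $1+\theta\sigma$ and $1+\epsilon\sigma/(1+\theta\sigma)$. This gives

$$\frac{d}{d\theta}\phi(1+\theta\sigma)=\theta\,\mu\Bigl(\sigma,\frac{\sigma}{1+\theta\sigma}\Bigr),\qquad0\le\theta\le1.$$

Integrating with (2.5), and using homogeneity, proves (2.2) for units with $\omega=0$.

For any $\rho\in T$ we have $\phi(\rho)\ge\phi(\rho+\epsilon)$. Also $D(\alpha+\epsilon,\beta+\epsilon)$ increases to $D(\alpha,\beta)$ as $\epsilon\downarrow0$. This gives (2.2) with $\omega\ge0$, and forces $\partial\rho=0$ when $\chi\rho=0$.

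Finally,

$$D(\alpha\alpha',\beta\beta')=\alpha D(\alpha',\beta')+\alpha'D(\alpha,\beta)+(\beta-\alpha)(\beta'-\alpha').$$

So by (2.5) the sum of the first two terms of (2.2) satisfies (2.4), with the same $\mu$ as $\phi$. Subtraction gives (2.3) for $\omega$. ∎

## 3. SUFFICIENCY OF THE LEVEL CONDITION

We shall follow a state that is negative on $f$ from larger monomials to smaller ones. A *position at stage $j$* consists of the following data:

- Finite sets $C_0,\dots,C_j\subset\mathbb Z^n$, with distributions $p^i_a=t^a/\sum_{b\in C_i}t^b$, $a\in C_i$.
- The semiring $O$ generated by the positive constants and the $p^i_a$, $i<j$, with a homomorphism $\chi_0$.
- Cells $x_a=t^a/u$, $a\in C_j$, for one positive Nash function $u$. The system is generated by the products $x_a\,p^0_{b_0}\cdots p^{j-1}_{b_{j-1}}$. Thus $x_a/m=p^j_a$ and $O\subset T$.
- A frozen state $\psi$ and real numbers $g_a$, with $\sum_{C_j}g_a\psi(x_a)<0$.

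A non-negative distribution satisfying all the binomial relations of a family of monomials is a limit of that family along a curve $t=y\tau^w$, $\tau\downarrow0$ (see [17]). Apply this to the product of $p^0,\dots,p^j$. Each $\pi\in X$ is then given on these distributions by a pair $(w,y)$, with $w\in\mathbb R^n$ and $y>0$. Its support in $C_i$ is the set on which $w$ is least.

Call $(w,y)$ *compatible* if it induces $\chi_0$. Let $B_i\subset C_i$, $i<j$, be the supports of $\chi_0$, and let $V_j$ be the group generated by the sets $B_i-B_i$, $i<j$. For a compatible pair, $w\perp V_j$. With $w$ fixed, the compatible values of $\ln y$ form a coset of $V_j^\perp$, and this coset does not depend on $w$.

An *obstruction* is a compatible pair $(w,y)$ together with an affine $\lambda$ whose linear part lies in $V_j^\perp$, such that

$$\sum_{a\in B}g_a\,y^a\lambda(a)^2\le0,\qquad\lambda|_B\not\equiv0. \tag{3.1}$$

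Here $B$ is the subset of $C_j$ on which $w$ is least.

LEMMA 4. *If there is no obstruction, there are $\chi\in X$ extending $\chi_0$, with support $B_j$ in $C_j$, and a state $\omega$ on the system of those cells $x$ with $\chi(x/m)=0$, such that:*

1. *$\omega(\sigma x)=\chi(\sigma)\omega(x)$ for these cells and all $\sigma\in T$;*
2. *$\omega(\sigma x)=0$ for every cell $x$ of the original system, if $\sigma\in O$ and $\chi_0(\sigma)=0$;*
3. *$\sum_{a\in C_j\setminus B_j}g_a\,\omega(x_a)<0$.*

*Proof.* Write $p_a=p^j_a$ and $g=\sum g_ap_a$. Taking $\lambda=1$ shows that $\pi g>0$ whenever $\pi\in X$ extends $\chi_0$. So for large $M$,

$$\tilde g=g+M\sum_{i<j}\sum_{a\in C_i}(p^i_a-\chi_0p^i_a)^2$$

is a unit. Split $\psi=\phi+\ell$ by Lemma 2. Since $\ell$ is frozen, $\ell(g)=\ell(\tilde g)\ge-\phi(\tilde g)$. Hence

$$\sum g_a\phi(p_a)-\phi(\tilde g)<0. \tag{3.2}$$

By the Krein–Milman theorem, (3.2) also holds for an extreme $\phi$. Apply Lemma 3 to it.

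As $\phi$ vanishes on $O$, so do all three terms of (2.2). In particular $\nu$-almost every $\pi$ extends $\chi_0$ on the generators of $O$. Let $(w,y)$ represent $\chi$, and put $B=B_j$. The left side of (3.2) is the sum of $\sum_{a\notin B}g_a\omega(p_a)$ and the following three quantities:

$$\int\Bigl(\sum_a g_aD(\chi p_a,\pi p_a)-D(\chi g,\pi g)\Bigr)d\nu,\qquad
\sum_Bg_a\frac{\|\partial p_a\|^2}{2\chi p_a}-\frac{\|\partial g\|^2}{2\chi g},\qquad
\sum_Bg_a\omega(p_a).$$

We show that all three are non-negative.

*The first.* The integrals in (2.2) are finite, so almost every $\pi$ has a support $B'\supset B$. Let $(w',y')$ represent such a $\pi$. Since there is no obstruction, $\sum_{B'}g_at^a$ is positive and has convex logarithm on the coset $\ln y'+V_j^\perp$. This coset contains $\ln(y\tau^w)$. Write the tangent inequality at that point, evaluate it at $y'$, and let $\tau\downarrow0$. We obtain

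$$\sum_Bg_a\,\chi p_a\,\ln\frac{\chi p_a}{\pi p_a}\ \ge\ \chi g\,\ln\frac{\chi g}{\pi g}.$$

The linear terms of $D$ cancel, so this says that the integrand is non-negative.

*The second.* Suppose that integers $n_a$, $a\in B$, satisfy $\sum n_a=0$ and $\sum n_aa\in V_j$. Then $\prod p_a^{n_a}$ is a Laurent monomial in the $p^i_b$ with $b\in B_i$, $i<j$. By (2.3), it follows that $\omega(p_a)/\chi p_a$, and each component of $\partial p_a/\chi p_a$, is the restriction to $B$ of an affine function with linear part in $V_j^\perp$. For such a function $\lambda$, absence of obstructions gives

$$\sum_Bg_a\,\chi p_a\,(\lambda(a)-\theta)^2\ge0\quad\text{for all real }\theta.$$

Minimize over $\theta$ and sum over the components of $\partial$.

*The third.* Write $\omega(p_a)=\chi p_a\cdot\lambda(a)$, so that $\lambda\ge0$ on $B$. The function $\theta\mapsto\sum_Bg_ay^ae^{-\theta\lambda(a)}$ is convex, again by absence of obstructions. It is bounded for $\theta\ge0$. Its derivative at $0$ is therefore at most zero, as required.

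This proves 3. The cells with $\chi(x/m)=0$ form a system. On it $\omega$ differs from $\phi$ by the linear functional $\rho\mapsto\int\pi\rho\,d\nu$, so $\omega$ is a state. Statement 1 is (2.3). Statement 2 follows from $0\le\omega\le\phi$, since $\phi$ is frozen. ∎

We also need a standard fact about logarithms.

LEMMA 5. *If the $y_l$ are positive Nash functions and $\sum\beta_l\ln y_l$ is Nash, then $\beta$ is a real combination of integer vectors $e$ for which $\prod y_l^{e_l}$ is constant. In particular $\sum\beta_l\ln y_l$ is constant.*

*Proof.* Take a normal projective model of the complexified field generated by these functions and $t$. The form $\sum\beta_l\,dy_l/y_l$ is exact, so its residue $\sum\beta_l\operatorname{ord}_Ey_l$ vanishes along every prime divisor $E$. These equations for $\beta$ have integer coefficients. Each integer solution gives a function without zeros or poles, which is constant. ∎

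THEOREM 2. *If $f$ satisfies the level condition, it is a posynomial minimum, and $P$ may be taken with rational exponents.*

*Proof.* Replacing the $t_i$ by powers, assume $A\subset\mathbb Z^n$. In the system generated by the $t^a$, $a\in A$, put $\xi=\sum c_a[t^a]$.

(i) *It suffices that $\xi=\sum_k[x_k]$ for some cells $x_k$.* The two examples following (2.1) then give $f=\sum x_k$ and

$$\sum_kx_k(t)\ln\frac{x_k(t)}{x_k(t')}=\sum_ac_at^a\;a\cdot(\ln t-\ln t'). \tag{3.3}$$

Choose $s_1(t),s_2(t),\dots$ among the $x_k$ so that they and the $t_i$ form a maximal multiplicatively independent family modulo constants. Then $x_k=\kappa_kt^{a_k}s(t)^{a'_k}$, with $\kappa_k>0$ and rational exponents.

By Lemma 5, the functions $1,\ln t'_i,\ln s_l(t')$ are linearly independent. Comparing coefficients in (3.3) gives $\sum x_ka'_k=0$. So $s(t)$ is a stationary point of $P=\sum\kappa_kt^{a_k}s^{a'_k}$. Since $P$ is convex in $\ln s$, (1.2) follows.

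(ii) *A finite descent.* Suppose that $\xi$ is not a sum of symbols. By Lemma 1, $\sum[t^a]$ is an algebraic interior point of the cone of such sums. The separation theorem gives a state with $\sum\psi(t^a)=1$ and $\psi(\xi)\le0$.

Fix a positive integer $N$. Start at stage $0$ with $C_0=A$ and $g_a=c_a-1/N$. As long as there is no obstruction, apply Lemma 4 and form the next position as follows.

Let $\Sigma_j$ be the additive monoid generated by the sets $C_i-B_i$, $i<j$. Put $\Sigma_j^+=\Sigma_j\setminus V_j$. These are the elements of $\Sigma_j$ on which any compatible $w$ is positive. *Mark* all points of

$$B_j+\Sigma_j^++V_{j+1} \tag{3.4}$$

of norm at most $N$. Let $C_{j+1}$ consist of these points and of $C_j\setminus B_j$. The coefficient $g_a$ is $c_a-1/N$ for $a\in A$ and $0$ otherwise, increased by $N$ if $a$ has ever been marked.

For $v\in\Sigma_{j+1}$, the function $t^v$ is a monomial in the $p^i_a$, $i\le j$, in which only the $p^i_b$ with $b\in B_i$ can have negative exponents. Choose a product $\theta$ of the latter which clears the denominators needed for the newly marked points. Then $\chi\theta>0$. Take $\theta t^a/u$, $a\in C_{j+1}$, as the new cells.

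For $a\in C_j\setminus B_j$, Lemma 4 gives $\omega(\theta x_a)=\chi(\theta)\omega(x_a)$. A newly marked cell is an old cell times some $p^i_a$ with $i<j$ and $a\notin B_i$, so $\omega$ vanishes on it. Thus $\omega$ and $\chi$ furnish a position at stage $j+1$.

By construction $C_{j+1}-B_j\subset\Sigma_{j+1}^+$. Consequently

$$B_{i'}-B_i\subset\Sigma^+_{i'}\qquad(i<i'). \tag{3.5}$$

The $B_i$ are therefore disjoint non-empty subsets of a fixed finite set, and the process must stop at an obstruction.

Denote this obstruction by $(w_N,y_N,\lambda_N)$. Let $B$ be its set in (3.1), and $\gamma_N$ the value of $w_N$ on $B$. Every point of $A$, and every marked point, on which $w_N<\gamma_N$ lies in an earlier $B_i$. Those on which $w_N=\gamma_N$ lie in $B$.

The marked points contribute non-negatively through their added coefficient $N$. So $\lambda_N$ cannot vanish identically on $A'=A\cap B$. Scale it so that $\sum_{A'}y_N^a\lambda_N(a)^2=1$. Then (3.1) gives

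$$\sum_{A'}c_a\,y_N^a\lambda_N(a)^2\le\frac1N,\qquad y_N^s\lambda_N(s)^2=O(1/N)\quad\text{for marked }s\in B. \tag{3.6}$$

(iii) *The limiting ordering.* Pass to a diagonal subsequence on which $A'$ is fixed and, for each $v\in\mathbb Z^n$, the sign of $w_N\cdot v$ is eventually constant and $y_N^v$ converges in $[0,\infty]$.

Declare $v>0$ if eventually $w_N\cdot v>0$, or if eventually $w_N\cdot v=0$ and $y_N^v\to0$. This defines a translation-invariant total preorder of $\mathbb Z^n$. Every such preorder is induced by a matrix $\Omega$, as follows from [18] on factoring out the ties. On the subgroup of ties, $y_N^v\to t^v$ for some $t>0$.

We may assume that $y_N^a\lambda_N(a)^2\to\beta_a$ for $a\in A'$. Then $\sum\beta_a=1$ and $\sum c_a\beta_a\le0$. So there is a level $L$, containing some $a^*\in A'$, with

$$\sum_{A\cap L}\beta_a>0,\qquad\sum_{A\cap L}c_a\beta_a\le0. \tag{3.7}$$

Here $A\cap L\subset A'$. Put $\tilde\lambda_N=y_N^{a^*/2}\lambda_N$. We may assume that $\tilde\lambda_N$ converges on $A\cap L$. Its limit values $l_a$ satisfy $t^{a-a^*}l_a^2=\beta_a$.

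Let $S$ be the Arf closure of the points of $A$ below $L$. We claim that each $s\in S$ with $s\le L$ satisfies one of the following:

- (α) For large $N$, $w_N\cdot s<\gamma_N$, and $s\in B_i+V_{i+1}$ for one of the earlier sets $B_i$ of the $N$th process.
- (β) For large $N$, $w_N\cdot s=\gamma_N$, and $\tilde\lambda_N(s)\to0$.

For a generator $s\in A$, case (α) was noted in (ii). In case (β) we have $s\in A'$, so $y_N^s\lambda_N(s)^2\le1$, while $y_N^{a^*-s}\to0$.

Now let $s=a+b-c$, with $c\le a\le b$, and assume the claim for $a,b,c$. There are three cases.

- If $w_N\cdot c=\gamma_N$, all four points have this weight, and (β) follows by linearity.
- If $w_N\cdot c=w_N\cdot a<\gamma_N$, then $a$ and $c$ lie in the same $B_i+V_{i+1}$. So $s-b\in V_{i+1}$, and $s$ inherits (α) or (β) from $b$.
- Otherwise $w_N\cdot c<w_N\cdot a\le w_N\cdot b<\gamma_N$. Then $c,a,b$ satisfy (α), with indices $i<i'\le i''$. By (3.5), $s$ belongs to the set (3.4) for stage $i''$, so it is marked for large $N$. If $w_N\cdot s<\gamma_N$, it lies in an earlier $B_l$, giving (α). If not, it lies in $B$. Then (β) follows from (3.6), because $y_N^{a^*-s}$ is bounded.

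This proves the claim.

It follows that $\tilde\lambda_N\to0$ on $S\cap L$. It also follows that $\tilde\lambda_N(s)-\tilde\lambda_N(s')\to0$ when $s,s'\in S$ lie in the same lower level. Freeness at $L$ is expressed by finitely many of these linear conditions, and a linear map between finite-dimensional spaces has closed range. Hence some $\lambda$ free at $L$ takes the values $l_a$ on $A\cap L$. By (3.7), this $\lambda$ violates (1.4) at $t$, a contradiction. ∎

Therefore,

THEOREM 3. *A signomial with rational exponents is a posynomial minimum iff it satisfies the level condition. If a representation with real exponents exists, so does one with rational exponents.*

In one variable there are only three orderings: the trivial one, the usual one, and its reverse. This gives immediately:

COROLLARY 3.1. *A signomial in one variable, with rational exponents and at least two terms, is a posynomial minimum iff*

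- *(a) $f>0$ and $(\ln f(e^z))''>0$ for all real $z$;*
- *(b) when the terms are read from either end, the exponent of each negative term lies in the Arf closure of the exponents that precede it, for the corresponding ordering.*

For the first polynomial in (0.1), put $F=f/t^2$ and $x=t+1/t\ge2$. Then $F=x^2+x-3>0$ and, with derivatives taken in $z$,

$$FF''-F'^2=x\bigl((x-2)^2+1\bigr)+28>0.$$

Since $2=1+1-0=3+3-4$, condition (b) holds. So $f$ is a posynomial minimum. Yet no power of $f$ has non-negative coefficients, because $|f|=13/4>f(1)$ at the points of the unit circle where $x=-1/2$.

For the second, put $F=f/t^3$. Then $F\ge3$ and

$$FF''-F'^2=8\cosh4z+32\cosh2z+40-18\cosh3z-2\cosh z>0,$$

because the first two terms sum to at least $32\cosh3z$. But the Arf closure of $\{0,2\}$ contains only even numbers, so (b) fails. Both conclusions persist under small changes of the five coefficients.

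The level condition also becomes finite for the following class of forms, in any number of variables.

COROLLARY 3.2. *Let $f$ be a form of positive degree whose first partial derivatives are positive on the closed orthant less the origin. Then $f$ is a posynomial minimum iff its restriction $f_I$ to each non-empty set $I$ of variables has positive definite Hessian in the logarithms of those variables.*

*Proof.* Given an ordering, let $I$ index the least of the unit vectors $e_i$. The lowest level of $f$ is $f_I$, and (1.4) there is the stated condition. Every $I$ occurs in this way.

If $d$ is the degree, all monomials $t_i^{d-1}t_j$ occur in $f$. So at any higher level, $S$ is invariant under $e_i-e_{i'}$ for $i,i'\in I$. It also contains every exponent of $f$ at that level which has degree at least two outside $I$. For a free $\lambda$, the sum (1.4) therefore reduces to a sum of terms $\lambda_j^2\,t_j(\partial f/\partial t_j)_I$, $j\notin I$, with constants $\lambda_j$. Each is positive when $\lambda_j\ne0$. ∎

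## 4. GENERALIZED COBB–DOUGLAS BALANCE

Consider the balance equations

$$\sum_{a\in A}d_a\,t^a=b,\qquad t>0. \tag{4.1}$$

Here $A\subset\mathbb Q^n\setminus\{0\}$ is finite and non-empty, and the non-zero vectors $d_a\in\mathbb R^n$ have entries of any sign.

We say that (4.1) *arises from Kullback–Leibler estimation* if there are rational vectors $(a_k,a'_k)$, weights $\kappa_k>0$, and a fixed vector $b'$ with the following property. For all $b$ and $t>0$, (4.1) holds iff, for some $s>0$,

$$\delta_k=\kappa_k\,t^{a_k}s^{a'_k}\quad\text{satisfies}\quad\sum\delta_ka_k=b,\qquad\sum\delta_ka'_k=b'. \tag{4.2}$$

By [1, Theorem 4], $\delta$ is then the estimate with weights $\kappa$ under these constraints, and $(\ln t,\ln s)$ minimizes the dual potential.

THEOREM 4. *The balance (4.1) arises from Kullback–Leibler estimation iff*

- *(a) $d_a=c_aa$ for scalars $c_a$;*
- *(b) $c_0+\sum_Ac_at^a$ satisfies the level condition for some constant $c_0$, the constant term being omitted if $c_0=0$.*

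*Proof.* Assume (a) and (b). Take $P$ from Theorem 2, and $b'=0$. The second equation of (4.2) says that $s$ minimizes $P$. The terms $\delta_k$ do not depend on the choice of minimizer, and $\sum\delta_ka_k$ is the gradient of the minimum in $z$. So the first equation of (4.2) is (4.1).

Conversely, suppose (4.2) is given, and put $P=\sum\kappa_kt^{a_k}s^{a'_k}$. We may assume that the $a'_k$ span their space. For every $t$, the function $P-b'\cdot\ln s$ then has a unique minimizer $s(t)$, which is Nash. Its minimum $\Phi$ has gradient $\sum d_at^a$ in $z$. Symmetry of the Hessian of $\Phi$ gives (a), and so $\Phi=\sum c_at^a+\text{const}$.

Now $b'\cdot\ln s(t)=P(t,s(t))-\Phi$ is Nash, and hence constant by Lemma 5. Thus, for some $c_0$, the function $c_0+\sum c_at^a$ is the minimum of $P$ over a fixed affine subspace of the variables $\ln s$. Parametrizing that subspace exhibits it as a posynomial minimum with real exponents. Theorem 1 gives (b). ∎

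Condition (a) is the familiar reciprocity of a gradient system. Condition (b) states exactly how far the weights $c_a$ may be negative.

## 5. NETWORK FORM

It remains to compare (4.2) with estimation under constraints of pure network type, from which [1] set out.

THEOREM 5. *Fix rational vectors $a_1,\dots,a_m$ and positive weights $\kappa_1,\dots,\kappa_m$. There is a finite network with positive arc weights, whose arcs are divided into $m$ classes and whose net node outflows are linear functions of $b$, with the following property. Whenever the Kullback–Leibler estimate $\delta$ under $\sum\delta_ia_i=b$ is positive, $\delta_i$ is the total flow on the arcs of class $i$ in the Kullback–Leibler estimate for the network.*

*Proof.* Scale the constraints so that the $a_i$ are integral. Let $Z$ be a random vector with a compactly supported $C^1$ density whose integer translates sum to $1$; a product of quadratic B-splines will do. Let $\theta_1,\dots,\theta_m$ be uniform on $[0,1]$, with all these variables independent.

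Let $B$ be the density of $Z+\sum\theta_ia_i$, and $B_i$ the density with the $i$th summand omitted. Integration over $\theta_i$ gives the box spline identity

$$a_i\cdot\nabla B(\alpha)=B_i(\alpha)-B_i(\alpha-a_i). \tag{5.1}$$

Also $\sum_\alpha B_i(\alpha)=1$, the sum being over lattice points.

For each lattice point with $B_i(\alpha)>0$, draw an arc of class $i$ from $\alpha$ to $\alpha+a_i$, with weight $\kappa_iB_i(\alpha)$. Loops and parallel arcs are allowed. Prescribe the net outflow $b\cdot\nabla B(\alpha)$ at node $\alpha$.

By (5.1), the flow $\delta_iB_i(\alpha)$ is feasible. Since $\delta_i=\kappa_it^{a_i}$ for some $t>0$, the flow on each arc equals its weight times $\tau_{\rm head}/\tau_{\rm tail}$, where $\tau_\alpha=t^\alpha$. By [1, Theorem 4] it is the estimate for the network. Its total on class $i$ is $\delta_i$. ∎

Thus every signed balance admitted by Theorem 4 is realized in a network with positive weights. Its node equations involve only ratios of two multipliers, and the unknowns of the balance are encoded in those multipliers as monomials.
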